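# Optimal Rates of Fixed-Coefficient Methods for Tame Strongly Monotone Variational Inequalities with Fixed Point Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variational inequality for a strongly monotone Lipschitz mapping over the nonempty fixed point set of a nonexpansive mapping $S$ in a Hilbert space. We ask how fast an iteration can converge in norm when all its coefficients are fixed in advance, and we answer this for *tame* problems. These include all finite-dimensional problems with subanalytic data, and all analytic problems for which $I-S$ has a Fredholm derivative at the solution. For every sequence $\varepsilon_k=e^{-o(k)}$ in $(0,1]$ we construct one hybrid inertial method, with coefficients independent of the problem, whose error after $k$ evaluations is eventually at most $\varepsilon_k$ on every tame problem. No other sequence in $(0,1]$ has this property, and no fixed-coefficient method converges linearly on all tame problems. The attainable rates therefore do not depend on any error bound exponent. The results are asymptotic and assume exact arithmetic; the index from which the bound holds is very large and depends on the problem. We apply them to tame composite convex minimization.

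**Keywords** Variational inequality problem · Fixed point constraints · Inertial method · Richardson extrapolation · Subanalytic mapping

**Mathematics Subject Classification (2020)** 47J25 · 47J20 · 65B05 · 90C25 · 32B20

## 1 Introduction

Throughout the paper, $\mathcal H$ is a real Hilbert space, $S:\mathcal H\to\mathcal H$ is nonexpansive with a nonempty fixed point set $\mathrm{Fix}(S)$, and $F:\mathcal H\to\mathcal H$ is $\beta$-strongly monotone and $L$-Lipschitz continuous. The problem $\mathrm{VIF}(F,S)$ asks for the unique point

$$x^*\in\mathrm{Fix}(S)\quad\text{with}\quad\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in\mathrm{Fix}(S).$$

A basic example is the selection of one solution of the convex problem

$$\min_{x\in\mathcal H}\{f(x)+g(x)\},\tag{1.1}$$

where $S$ is the forward-backward operator.

Strongly convergent methods for $\mathrm{VIF}(F,S)$ go back to Halpern [16] and Yamada [23]. Guided by the accelerated method FISTA [6], Anh [1] added inertia and proved strong convergence of the scheme

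$$\begin{cases}w^k=x^k+\theta_k(x^k-x^{k-1}),\\ z^k=(1-\gamma_k)Sw^k+\gamma_k[w^k-\lambda_kF(w^k)],\\ x^{k+1}=(1-\beta_k)Sw^k+\beta_kSz^k.\end{cases}\tag{1.2}$$

Here $\gamma_k\to0$, $\sum\gamma_k=\infty$, $\|w^k-x^k\|=o(\gamma_k)$, and $\beta_k,\lambda_k$ stay in suitable compact intervals of positive numbers.

Inertia is meant to give speed, but (1.2) is slow even on the real line. For $Sx=x/2$ and $F(x)=x-1$ we have $x^*=0$ and $x^{k+1}=O(|w^k|)+\beta_k\lambda_k\gamma_k/2$. Hence $\sum|x^k-x^*|=\infty$ for all admissible parameters. This raises the question of how much speed linear extrapolation can give at all.

To make the question precise, we allow arbitrary memory. A *fixed-coefficient method* consists of real numbers $c_{kj},c'_{kj}$ and choices $\mathcal O_k\in\{I-S,F\}$, all prescribed independently of the problem. From a starting point $x^1$ it generates query points $u^k$ and outputs $y^k$ by

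$$u^k=x^1+\sum_{j<k}c_{kj}\mathcal O_j(u^j),\qquad y^k=x^1+\sum_{j\le k}c'_{kj}\mathcal O_j(u^j).\tag{1.3}$$

Thus $k$ counts evaluations. This is the analogue of the fixed-step methods of [14]. With prescribed parameters, the methods of [6, 16, 23] and the scheme (1.2) have this form.

To our knowledge, the rates proved so far for such methods on general semialgebraic or subanalytic problems are polynomial, with exponents governed by a Hölder error bound. See [7] for averaged iterations and [2] for FISTA. For Halpern's iteration with weights $\alpha_k$, Barros et al. [4] obtain the norm error $O(\alpha_k^{\vartheta/(4-2\vartheta)})$ under an error bound with exponent $\vartheta$. Bach [3] improves polynomial rates by Richardson extrapolation of fixed order, under nondegeneracy assumptions. Faster rates on degenerate problems have come from adaptive methods. Examples are cutting-plane methods in finite dimension [21], and the method of Davis, Drusvyatskiy and Jiang [12], which locally needs $O(\log^2(1/\varepsilon))$ steps under fourth-order growth.

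We determine the rates that a fixed-coefficient method can guarantee on all *tame* problems (Definition 2.1). Call a sequence $\varepsilon_k\in(0,1]$ *subexponential* if $\varepsilon_k^{1/k}\to1$. An example is $\exp(-k/\log\log(k+2))$.

- For every subexponential sequence there is one fixed-coefficient method such that $\|y^k-x^*\|\le\varepsilon_k$ for all large $k$, on every tame problem and from every starting point. With a safeguard like that of [1] on its output, it also converges strongly on problems that are not tame (Theorem 3.2).
- No other sequence is attainable, and no fixed-coefficient method converges linearly on all tame problems (Theorem 4.1). The second assertion uses the fact that $L$ is not bounded in advance.
- If the output may be selected by comparing norms, then linear convergence is attained on all finite-dimensional tame problems and all analytic Fredholm problems (Theorem 4.3).

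The bounds hold from a problem-dependent index on, so they do not conflict with worst-case lower bounds such as those of [20]. Our parameters are chosen to keep the proofs short and are enormous. We make no claim of practical efficiency.

The idea is as follows. On a tame problem the fixed point of $S(I-\gamma F)$ has a Puiseux expansion in $\gamma$. Extrapolating such an expansion to $\gamma=0$ is the power series method of Morgan, Sommese and Wampler [18]. But computing $n$ points of the curve separately, each to $n$ digits, takes about $n^2$ steps, which leads only to errors like $e^{-c\sqrt k}$. We instead let $\gamma$ drift. The iterates then lag behind the curve, but they lie exponentially close to a different analytic curve that also ends at $x^*$. We construct it by iterating an invariance equation, as in Fraser [15], with estimates on shrinking discs, as in Neishtadt [19]. Nonsmoothness is handled by an inertial term whose weights have widely separated sizes, in the spirit of the perturbation method of linear programming [11].

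Section 2 collects the tools. Section 3 contains the algorithm and its convergence theorem, Section 4 treats optimality, and Section 5 treats problem (1.1).

## 2 Preliminaries

Put $T_\gamma x=S(x-\gamma F(x))$ and $a=\beta/2$. For $0<\gamma\le\beta/L^2$ we have $1-2\gamma\beta+\gamma^2L^2\le(1-a\gamma)^2$. Therefore

$$\|T_\gamma x-T_\gamma y\|\le(1-a\gamma)\|x-y\|,\qquad\|T_\gamma x^*-x^*\|\le\gamma\|F(x^*)\|.\tag{2.1}$$

We write $Pr_A$ for the metric projection onto $A$, and $V_{\mathbb C}$ for the Hilbert complexification of a closed subspace $V$.

A *restricted analytic function* agrees on a cube $[-1,1]^s$ with a function analytic near that cube, and vanishes elsewhere. *Definable* means definable in the real field with all restricted analytic functions, that is, globally subanalytic [13]. A continuous mapping between finite-dimensional spaces is *subanalytic near a point* if its restriction to some closed ball around the point is definable. Continuous semialgebraic mappings, analytic mappings and their compositions have this property.

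**Definition 2.1** The problem $\mathrm{VIF}(F,S)$ is *tame* if one of the following conditions holds.

- $(T_1)$ $S$ maps a neighborhood of $x^*$ into a finite-dimensional subspace $E$. For every finite-dimensional subspace $E'\supset E$, the mapping $(\gamma,x)\mapsto T_\gamma x$ on $\mathbb R\times E'$ is subanalytic near $(0,x^*)$.
- $(T_2)$ $S$ and $F$ are real analytic near $x^*$, and $I-S'(x^*)$ is a Fredholm operator.

In particular, $(T_1)$ holds whenever $\dim\mathcal H<\infty$ and $S,F$ are subanalytic near $x^*$.

The first lemma is a variant of Browder's theorem [10].

**Lemma 2.2** *Let $V$ be a closed subspace and $A=x^*+V$. For $0<\gamma\le\beta/L^2$ and $e\in V$, let $R(\gamma,e)\in A$ be the unique solution of*

$$x=Pr_AT_\gamma x+e.\tag{2.2}$$

*Then $R$ is continuous, $\|R(\gamma,e)-R(\gamma,0)\|\le\|e\|/(a\gamma)$, and $R(\gamma,0)\to x^*$ as $\gamma\downarrow0$.*

*Proof* All but the last assertion follow from (2.1) and the contraction principle. The mapping $\hat S=Pr_AS$ is nonexpansive and fixes $x^*$. If $x=\hat Sx$, then

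$$\|x-x^*\|^2+\|Sx-x\|^2=\|Sx-x^*\|^2\le\|x-x^*\|^2,$$

so $x\in\mathrm{Fix}(S)$.

Let $z=R(\gamma,0)$. By (2.1), $\|z-x^*\|\le\|F(x^*)\|/a$, and so $\|z-\hat Sz\|\le\gamma\|F(z)\|\to0$. By the demiclosedness principle [5], all weak cluster points of $z$ as $\gamma\downarrow0$ lie in $\mathrm{Fix}(\hat S)\subset\mathrm{Fix}(S)$. Squaring $\|z-x^*\|\le\|z-x^*-\gamma F(z)\|$ and using strong monotonicity, we get

$$\beta\|z-x^*\|^2\le\tfrac\gamma2\|F(z)\|^2-\langle F(x^*),z-x^*\rangle.$$

The upper limit of the right-hand side is at most $0$. □

A *term* is a function built from coordinates and real constants by sums, products, reciprocals, $n$th roots and restricted analytic functions. The reciprocal of $0$ and the roots of negative numbers are taken to be $0$.

**Lemma 2.3** [13, Corollary 2.15] *For every definable $\psi:\mathbb R^p\to\mathbb R$ there are finitely many terms such that, at each point, $\psi$ agrees with one of them.*

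We need the following consequence, an iterated form of Puiseux's theorem. Call $\alpha=(\alpha_0,\dots,\alpha_d)\in\mathbb Q^{d+1}\setminus\{0\}$ *positive* if its last nonzero entry is positive. This orders $\mathbb Q^{d+1}$ totally. For $\xi\in(0,\infty)^{d+1}$ write $\xi^\alpha=\prod_j\xi_j^{\alpha_j}$. A *horn* is a set

$$\{\xi\in(0,\infty)^{d+1}:\ \xi^{\alpha^1}<\delta,\dots,\xi^{\alpha^s}<\delta\},\tag{2.3}$$

where $\delta>0$ and all $\alpha^l$ are positive. Horns are convex in logarithmic coordinates, hence connected. The intersection of two horns contains a horn.

**Lemma 2.4** *Let $\psi$ be a bounded continuous definable mapping from a horn to a finite-dimensional space. Then there are a smaller horn (2.3) and a real power series $G$, convergent in the polydisc of radius $\delta$, such that on this horn*

$$\psi(\xi)=G(\xi^{\alpha^1},\dots,\xi^{\alpha^s}).\tag{2.4}$$

*Proof* It suffices to treat real-valued $\psi$. We identify functions that agree on some horn. Let $\mathcal R$ be the ring of functions of the form (2.4), with positive exponents and $G$ convergent near $0$. Let $\mathcal R_0$ consist of those with $G(0)=0$. An element of $\mathcal R_0$ is as small as we wish on a suitable horn.

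We claim that each nonzero $g\in\mathcal R$ can be written as

$$g=c\,\xi^\alpha(1+g_0),\qquad c\ne0,\quad g_0\in\mathcal R_0.\tag{2.5}$$

For a positive integer $M$, put $u_0=\xi_0^{1/M}$ and $u_j=\xi_j^{1/M}/\xi_{j-1}$ for $j\ge1$. These monomials have positive exponents and form coordinates on $(0,\infty)^{d+1}$. Moreover,

$$\xi^\alpha=\prod_iu_i^{\nu_i},\qquad\nu_i=\sum_{j\ge i}\alpha_jM^{j-i+1}.$$

Given finitely many positive $\alpha^l$, take for $M$ a large multiple of their denominators. Then each $\xi^{\alpha^l}$ is a nonconstant monomial in $u$ with nonnegative integer exponents. This shows that horns are nonempty, and that $g$ is a convergent power series in $u$.

By Dickson's lemma, the support of this series has finitely many componentwise minimal elements $\nu$. Thus $g=\sum_\nu u^\nu G_\nu(u)$, a finite sum with $G_\nu(0)\ne0$. The $u^\nu$ are monomials in $\xi$ with distinct exponents. Factoring out the one with the least exponent gives (2.5).

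Let $\mathcal K=\{\xi^\alpha g:\alpha\in\mathbb Q^{d+1},\,g\in\mathcal R\}$. This is a ring, because the exponents are totally ordered. By (2.5), each element of $\mathcal K$ has constant sign on some horn, and $\mathcal K$ is closed under reciprocals and roots. A nonzero element that is bounded on a horn has $\alpha\ge0$ in (2.5), so it lies in $\mathcal R$.

Next apply a restricted analytic function to $g_1,\dots,g_s\in\mathcal K$. The signs of $1-g_i^2$ are constant on a horn. If some $|g_i|>1$ there, the result is $0$. Otherwise $g_i\in c_i+\mathcal R_0$ with $|c_i|\le1$, and Taylor expansion at $(c_1,\dots,c_s)$ shows that the result is in $\mathcal R$. Hence every term belongs to $\mathcal K$.

Extend $\psi$ by zero and take the terms given by Lemma 2.3. On a small horn they are continuous, and any two of them either coincide or differ everywhere. By continuity and connectedness, $\psi$ equals one of them there. Since $\psi$ is bounded, it lies in $\mathcal R$. Finally, add the exponents defining the horn as dummy arguments of $G$ and decrease $\delta$. □

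**Lemma 2.5** *Let $P_k$ be complex polynomials of degree at most $k$.*

(i) *If $\sup_k|P_k(s)|<\infty$ for each $s\in(0,M]$, then $\max_{[0,M]}|P_k|\le e^{o(k)}$.*

(ii) *If $\sup_k|P_k(s)|<\infty$ for each $s>0$, then $\max_{s\in\mathbb C,\,|s|\le\rho}|P_k(s)|\le e^{o(k)}$ for every $\rho>0$.*

*Proof* Let $0<\delta<1$. For large $C$, the set $\{s\in[0,M]:\sup_k|P_k(s)|\le C\}$ has measure at least $(1-\delta)M$. The Remez inequality [8] then gives

$$\max_{[0,M]}|P_k|\le C\Big(\frac{1+\sqrt\delta}{1-\sqrt\delta}\Big)^k.$$

Since $\delta$ is arbitrary, (i) follows.

Bernstein's inequality [8] states that $|P_k(s)|\le|\zeta+\sqrt{\zeta^2-1}|^k\max_{[0,M]}|P_k|$, where $\zeta=2s/M-1$ and the root giving the larger modulus is taken. This modulus tends to $1$ uniformly on $|s|\le\rho$ as $M\to\infty$. So (ii) follows from (i). □

## 3 Algorithm and Its Convergence

For an integer $r\ge4$ put

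$$q=r!,\qquad Q=qr^r,\qquad\ell=\ell(r)=2^{Q^2}.$$

Then $Q\ge256q\ge6144$ and $\ell\ge8Q^{5Q}$. Given vectors $b^1,b^2,\dots$ and a power of two $N$, define for $N\le k\le2N$

$$t_k=Q^{-4}(N/k)^{1/Q},\qquad\gamma_k=t_k^q,\qquad e_r(\gamma)=\sum_{i=1}^r\gamma^{r^i}b^i.\tag{3.1}$$

An *$(r,N)$-block* is a sequence $x^N,\dots,x^{2N}$ satisfying

$$x^{k+1}=T_{\gamma_k}x^k+e_r(\gamma_k),\qquad N\le k<2N.\tag{3.2}$$

If $N\ge2\ell$, put $n=N/(2\ell)$ and $k_i=2N-i\ell$ for $0\le i\le n$. The *extrapolant* of the block is

$$\hat x=\sum_{i=0}^n\omega_ix^{k_i},\qquad\omega_i=\prod_{j\ne i}\frac1{1-(k_j/k_i)^{1/Q}}.\tag{3.3}$$

The $\omega_i$ are the Lagrange weights for evaluation at $0$ from the nodes $t_{k_i}$. Thus $\sum_i\omega_iP(t_{k_i})=P(0)$ for every polynomial $P$ of degree at most $n$. In particular, $\sum_i\omega_i=1$.

We work under the following assumptions.

- $(A_1)$ $F$ is $\beta$-strongly monotone and $L$-Lipschitz continuous, with constants that need not be known.
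- $(A_2)$ $S$ is nonexpansive and has a fixed point.
- $(A_3)$ The integers $r_m\ge4$ tend to infinity, and $2\ell(r_m)\le2^m$ for all large $m$.

**Algorithm 3.1** (Extrapolated hybrid inertial algorithm)

*Initialization:* Choose $x^1\in\mathcal H$.

*Iterative steps:* For $m=0,1,\dots$, put $N=2^m$ and $r=r_m$.

*Step 1.* For $k=N,\dots,2N-1$, with $\gamma_k$ from (3.1), compute

$$x^{k+1}=S\big(x^k-\gamma_kF(x^k)\big)+\sum_{i=1}^{\min\{r,k-1\}}\gamma_k^{r^i}(x^{i+1}-x^i).$$

*Step 2.* If $N\ge2\ell$, compute $\hat x^m$ by (3.3). Otherwise put $\hat x^m=x^{2N}$.

*Step 3 (optional safeguard).* With the convention $1/0=\infty$, put

$$\bar x^m=x^{2N}+\theta_m(\hat x^m-x^{2N}),\qquad\theta_m=\min\Big\{1,\frac1{r\|\hat x^m-x^{2N}\|}\Big\}.$$

Computing $\hat x^m$ takes fewer than $2^{m+2}$ evaluations in total. Hence the outputs

$$y^k=\hat x^m\quad(2^{m+2}\le k<2^{m+3}),\qquad y^k=x^1\quad(k<4)\tag{3.4}$$

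define a fixed-coefficient method. Its coefficients depend only on $\{r_m\}$.

**Theorem 3.2** *Let $(A_1)$–$(A_3)$ hold, and let $x^1\in\mathcal H$.*

(i) *The sequences $\{x^k\}$ and $\{\bar x^m\}$ converge strongly to $x^*$.*

(ii) *If the problem is tame, then for all large $m$,*

$$\bar x^m=\hat x^m\quad\text{and}\quad\|\hat x^m-x^*\|\le\exp\Big(-\frac{2^m}{2\ell(r_m)}\Big).$$

(iii) *For every subexponential sequence $\{\varepsilon_k\}$ there is a choice of $\{r_m\}$ satisfying $(A_3)$, depending only on $\{\varepsilon_k\}$, with the following property. On every tame problem and for every $x^1$, we have $\|y^k-x^*\|\le\varepsilon_k$ for all large $k$.*

The proof rests on two lemmas. Call a pair $(V,\{b^i\})$ *admissible* if $\{b^i\}$ is bounded and one of the following holds:

- $(T_1)$ is satisfied and $V=\mathrm{span}\{b^i\}$ is finite-dimensional;
- $(T_2)$ is satisfied and $V=\mathcal H$.

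The first lemma shows that the mapping $R$ of Lemma 2.2 is analytic around the curve traced by the inertial term, even when $S$ and $F$ are not differentiable.

**Lemma 3.3** *Let $(V,\{b^i\})$ be admissible. For all large $r$ there is a holomorphic mapping*

$$\Theta:\{t\in\mathbb C:|t|<\tfrac12\}\times\{w\in V_{\mathbb C}:\|w\|<2\}\to V_{\mathbb C}$$

*with $\|\Theta\|\le1$ and $\Theta(0,w)=0$, such that for real $t\in(0,\frac12)$ and $w\in V$ with $\|w\|<2$,*

$$R\big(t^q,\,e_r(t^q)+t^Qw\big)=x^*+\Theta(t,w).\tag{3.5}$$

*Proof* Constants $C$ below do not depend on $r$.

*Case $(T_1)$.* Let $i_1<\dots<i_d$ be the indices $i$ with $b^i\notin\mathrm{span}\{b^1,\dots,b^{i-1}\}$. The $b^{i_j}$ form a basis of $V$. Write $b^i=\sum_j\sigma_{ij}b^{i_j}$. The $\sigma_{ij}$ are bounded, vanish for $i<i_j$, and equal $1$ for $i=i_j$. Consider

$$\psi(\xi)=R\Big(\xi_0,\sum_{j=1}^d\xi_jb^{i_j}\Big)-x^*$$

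on the horn $\{\xi_0<\delta',\ \xi_j/\xi_0<\delta'\text{ for }j\ge1\}$. By Lemma 2.2, $\psi$ is continuous and $\sup\|\psi\|\to0$ as $\delta'\to0$. So for small $\delta'$, equation (2.2) describes the graph of $\psi$ using only the values of $T$ near $(0,x^*)$ in $\mathbb R\times(E+V)$. Hence $\psi$ is definable. Lemma 2.4 gives a representation (2.4), and necessarily $G(0)=0$.

Let $r>i_d$, $|t|<\frac12$, $\|w\|<2$ and $\xi_0=\gamma=t^q$. The $j$th coordinate of $e_r(\gamma)+t^Qw$ is $\xi_j=\gamma^{r^{i_j}}(1+v_j)$, where

$$v_j=\sum_{i_j<i\le r}\sigma_{ij}\gamma^{r^i-r^{i_j}}+\gamma^{r^r-r^{i_j}}w_j.$$

Each $v_j$ is a polynomial in $(t,w)$, and $|v_j|\le C2^{-q}\le\frac12$ for large $r$. For real $t>0$ and real $w$,

$$\xi^\alpha=t^{p}\prod_{j=1}^d(1+v_j)^{\alpha_j},\qquad p=q\Big(\alpha_0+\sum_{j=1}^d\alpha_jr^{i_j}\Big).$$

If $\alpha$ is positive, then $p$ is an integer for large $r$, and $p\to+\infty$ as $r\to\infty$. The right-hand side is then holomorphic in $(t,w)$, vanishes at $t=0$, and tends to $0$ uniformly as $r\to\infty$. Substituting these functions for the finitely many $\xi^{\alpha^l}$ in (2.4) defines $\Theta$. For real $t>0$ and real $w$, the point $\xi$ lies in the horn (2.3), so (3.5) holds.

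*Case $(T_2)$.* Put $U(\gamma,x)=x-T_\gamma x$ and $\Lambda=I-S'(x^*)$. Since $\|S'(x^*)\|\le1$, the operators $\Lambda$ and $\Lambda^*$ have the same kernel $K$. By the Fredholm property, $K$ is finite-dimensional and $\Lambda$ has range $K^\perp$. So $\Lambda+\Pi$ is invertible, where $\Pi=Pr_K$. By the analytic implicit function theorem, the equation

$$U(\gamma,x)+\Pi(x-x^*)=\zeta$$

has a unique solution $x=\Psi(\gamma,\zeta)$ near $x^*$ for small $(\gamma,\zeta)\in\mathbb R\times K$, and $\Psi$ is analytic.

For small $\gamma>0$, the only zero of $U(\gamma,\cdot)$ is $z=R(\gamma,0)$, and $z\to x^*$. Hence $\zeta(\gamma)=\Pi(z-x^*)$ is the only small solution of the finite-dimensional analytic equation $\zeta=\Pi(\Psi(\gamma,\zeta)-x^*)$. It is therefore definable. By Lemma 2.4 with $d=0$, there is a positive integer $q_0$ such that $z=\Psi(\gamma,\zeta(\gamma))$ extends holomorphically to small complex $\tau$, where $\gamma=\tau^{q_0}$.

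Let $J(\tau)=D_xU(\gamma,z)$, so that $J(0)=\Lambda$. By (2.1), $J$ is invertible and $\|\gamma J^{-1}\|\le1/a$ for small real $\tau>0$. Near $\tau=0$ we have

$$J=(J+\Pi)\big(I-(J+\Pi)^{-1}\Pi\big).$$

The analytic Fredholm theorem [22, Theorem VI.14] says that a holomorphic family of the form identity minus compact on a disc, if invertible somewhere, has a meromorphic inverse. So $\gamma J^{-1}$ is meromorphic near $0$. It is bounded on the positive axis, hence holomorphic at $0$.

Taylor's formula gives $U(\gamma,z+\gamma^2y)=\gamma^2Jy+\gamma^4W(\tau,y)$, with $W$ holomorphic near $(0,0)$. Consider the equation

$$y=\gamma\,(\gamma J^{-1})\big(v-W(\tau,y)\big).$$

Its right-hand side vanishes identically at $\tau=0$. By the implicit function theorem it has a holomorphic solution $y(\tau,v)$ near $(0,0)$, real for real arguments. This solution satisfies $U(\gamma,z+\gamma^2y)=\gamma^4v$. Thus, for small real $\tau>0$ and small real $v$,

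$$R(\gamma,\gamma^4v)-x^*=z-x^*+\gamma^2y(\tau,v).$$

The right-hand side is holomorphic near $(0,0)$ and vanishes at $\tau=0$. For $r\ge\max\{5,q_0\}$, substitute $\tau=t^{q/q_0}$ and $v=\gamma^{-4}(e_r(\gamma)+t^Qw)$. These are polynomials in $(t,w)$, with $|\tau|\le2^{-q/q_0}$ and $\|v\|\le C2^{-q}$. For large $r$ this gives $\Theta$. □

**Lemma 3.4** *Let $(V,\{b^i\})$ be admissible and $D>0$. There is $r_0$ such that, for all $r\ge r_0$ and $N\ge2\ell$, every $(r,N)$-block that lies in $A=x^*+V$ and has $\|x^N-x^*\|\le D$ satisfies*

$$\|\hat x-x^*\|\le Q^{-n},\qquad\|x^{2N}-x^*\|\le1/Q.$$

*Proof* We construct a nearly invariant analytic curve, compare the block with it, and then extrapolate.

*The curve.* Put $h=Q^{4Q}/N$ and $\kappa=16nh$. Then $\kappa=8Q^{4Q}/\ell\le Q^{-Q}$, so $h\le1/(16n)$. The function

$$\phi(t)=t(1+ht^Q)^{-1/Q}$$

is holomorphic for $|t|<\frac12$ and satisfies $|\phi(t)-t|\le h|t|^Q$ there. Since $ht_k^Q=1/k$, we have $\phi(t_k)=t_{k+1}$.

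For $0\le j\le n+1$, let $\Delta_j$ be the disc $|t|<\frac12-\frac j{8n}$, and let $\|\cdot\|_j$ be the supremum norm on it. All these discs contain $\{|t|<\frac14\}$. For a bounded holomorphic $Z:\Delta_j\to V_{\mathbb C}$ with $j\le n$, define

$$\mathcal DZ(t)=t^{-Q}\big(Z(t)-Z(\phi(t))\big),\qquad t\in\Delta_{j+1}.$$

The segment from $t$ to $\phi(t)$ stays at distance at least $1/(16n)$ from the boundary of $\Delta_j$. By Cauchy's estimate, $\|Z'\|\le16n\|Z\|_j$ on this segment. So the singularity of $\mathcal DZ$ at $0$ is removable, and

$$\|\mathcal DZ\|_{j+1}\le\kappa\|Z\|_j.\tag{3.6}$$

With $\Theta$ from Lemma 3.3, define

$$Z_0=0,\qquad Z_{j+1}(t)=\Theta\big(t,\mathcal DZ_j(t)\big)\quad(t\in\Delta_{j+1},\ 0\le j\le n).$$

By induction, $Z_j$ is holomorphic, $\|Z_j\|_j\le1$, $Z_j(0)=0$, and $Z_j(t)\in V$ for real $t>0$. Cauchy's estimate also shows that $\Theta(t,\cdot)$ is $1$-Lipschitz on the unit ball. By (3.6), $\|Z_{j+1}-Z_j\|_{j+1}\le\kappa\|Z_j-Z_{j-1}\|_j$ for $j\ge1$. Hence

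$$\|Z_{n+1}-Z_n\|_{n+1}\le\kappa^n.\tag{3.7}$$

*Comparison with the block.* Put $p^k=x^*+Z_n(t_k)$ and $\tilde p^k=x^*+Z_{n+1}(t_k)$. For $N\le k<2N$ we have $t_k^Q\mathcal DZ_n(t_k)=p^k-p^{k+1}$. So (3.5) gives

$$\tilde p^k=R\big(\gamma_k,\,e_r(\gamma_k)+p^k-p^{k+1}\big).$$

By (2.2), this means that

$$p^{k+1}=Pr_AT_{\gamma_k}\tilde p^k+e_r(\gamma_k)+p^k-\tilde p^k.$$

The point $T_{\gamma_k}x^k=x^{k+1}-e_r(\gamma_k)$ lies in $A$, so also $x^{k+1}=Pr_AT_{\gamma_k}x^k+e_r(\gamma_k)$. Subtracting, and using (2.1) and (3.7), we obtain

$$\|x^{k+1}-p^{k+1}\|\le(1-a\gamma_k)\|x^k-p^k\|+2\kappa^n.$$

For large $r$ we have $a\gamma_k\ge aQ^{-4q}/2\ge Q^{-5q}$. Every node satisfies $k_i\ge N+n\ell$. Therefore

$$\|x^{k_i}-p^{k_i}\|\le(D+1)e^{-n\ell Q^{-5q}}+2Q^{5q-Qn}\le Q^{-3n}.\tag{3.8}$$

Since $\ell Q^{-5q}\ge Q$ and $Q\ge256q$, the last inequality holds for all $n\ge1$ once $r$ is large.

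*Extrapolation.* For $0<s\le2$ we have $|1-s^{1/Q}|\ge|1-s|/(2Q)$. Also $|1-k_j/k_i|\ge|i-j|/(4n)$. Consequently,

$$\sum_{i=0}^n|\omega_i|\le\sum_{i=0}^n\frac{(8Qn)^n}{i!\,(n-i)!}=\frac{(16Qn)^n}{n!}\le(44Q)^n.$$

Let $P$ be the Taylor polynomial of $Z_n$ of degree $n$ at $0$. Then $P(0)=0$. The $j$th Taylor coefficient has norm at most $4^j$, and $t_k\le Q^{-4}$. Thus

$$\|Z_n(t_k)-P(t_k)\|\le\sum_{j>n}(4Q^{-4})^j\le Q^{-3n}.$$

Together with (3.8), this yields

$$\|\hat x-x^*\|=\Big\|\sum_i\omega_i\big(x^{k_i}-x^*-P(t_{k_i})\big)\Big\|\le2(44Q)^nQ^{-3n}\le Q^{-n}.$$

Finally, the Schwarz lemma and (3.8) give $\|x^{2N}-x^*\|\le4Q^{-4}+Q^{-3}\le1/Q$. □

*Proof of Theorem 3.2* (i) By $(A_3)$, $\gamma_k\to0$. Put $D_k=\max_{j\le k}\|x^j-x^*\|$. The inertial term in Step 1 has norm at most $4\gamma_k^2D_k$. So for large $k$, (2.1) gives

$$\|x^{k+1}-x^*\|\le\big(1-\tfrac a2\gamma_k\big)D_k+\gamma_k\|F(x^*)\|\le\max\{D_k,\,2\|F(x^*)\|/a\}.$$

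Hence $\{x^k\}$ is bounded.

For large $m$, let $z^m$ be the fixed point of $T_{\gamma_N}$, where $N=2^m$. By Lemma 2.2 with $V=\mathcal H$, $z^m\to x^*$. For $N\le k<2N$ we have

$$\|T_{\gamma_k}z^m-z^m\|\le(\gamma_N-\gamma_k)\|F(z^m)\|,\qquad1\le\gamma_N/\gamma_k\le2^{1/r^r}.$$

So there are numbers $\eta_m\to0$ with $\|x^{k+1}-z^m\|\le(1-a\gamma_k)\|x^k-z^m\|+a\gamma_k\eta_m$. By induction,

$$\|x^k-z^m\|\le\eta_m+\|x^N-z^m\|\prod_{j=N}^{k-1}(1-a\gamma_j),\qquad N\le k\le2N.\tag{3.9}$$

We have $\sum_{j=N}^{2N-1}\gamma_j\ge\ell Q^{-4q}\to\infty$. Taking $k=2N$ in (3.9) therefore shows that $x^{2^m}\to x^*$. Using (3.9) again, we get $x^k\to x^*$. Since $\|\bar x^m-x^{2N}\|\le1/r_m$, also $\bar x^m\to x^*$.

(ii) The vectors $b^i=x^{i+1}-x^i$ are bounded by (i). For large $m$ we have $r_m<N$, so Step 1 produces an $(r_m,N)$-block. Under $(T_2)$ take $V=\mathcal H$.

Under $(T_1)$ take $V=\mathrm{span}\{b^i\}$. By (i), there is an index $k'$ with $T_{\gamma_k}x^k\in E$ for $k\ge k'$. By induction, all iterates lie in $E+\mathrm{span}\{x^1,\dots,x^{k'}\}$, so $V$ is finite-dimensional. The closed set $x^1+V$ contains all iterates and hence their limit. It therefore equals $x^*+V$.

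In both cases Lemma 3.4 applies for all large $m$. It gives $\|\hat x^m-x^*\|\le Q^{-n}\le e^{-n}$. It also gives $\|\hat x^m-x^{2N}\|\le2/Q\le1/r_m$, so $\theta_m=1$.

(iii) Put $\delta_m=\sup_{k\ge2^m}k^{-1}\log(1/\varepsilon_k)$, so that $\delta_m\to0$. Let $r_m$ be the largest $r\ge4$ with

$$2\ell(r)\le2^m\quad\text{and}\quad16\,\ell(r)\,\delta_m\le1,$$

and let $r_m=4$ if there is none. Then $(A_3)$ holds. For large $m$ and $4N\le k<8N$, part (ii) and (3.4) give

$$\|y^k-x^*\|\le e^{-N/(2\ell)}\le e^{-8N\delta_m}\le e^{-k\delta_m}\le\varepsilon_k.\qquad\square$$

## 4 Optimality of the Rates

The problems in the next theorem are affine and finite-dimensional, so they satisfy both $(T_1)$ and $(T_2)$.

**Theorem 4.1** *Consider any fixed-coefficient method, started at $x^1=1$.*

(i) *Let $\mathcal H=\mathbb R$, $F(x)=x-1$ and $Sx=(1-s)x$. If $\varepsilon_k\in(0,1]$ and $|y^k-x^*|=O(\varepsilon_k)$ for each $s\in(0,1]$, then $\{\varepsilon_k\}$ is subexponential.*

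(ii) *Let $\mathcal H=\mathbb C\cong\mathbb R^2$, $S=I$ and $F(x)=sx$ with $\operatorname{Re}s>0$. If $y^k\to x^*$ for every such $s$, then $\limsup_k|y^k-x^*|^{1/k}=1$ for almost every such $s$.*

*Consequently, a sequence $\varepsilon_k\in(0,1]$ admits a fixed-coefficient method with error $O(\varepsilon_k)$ on every tame problem if and only if it is subexponential. No fixed-coefficient method converges R-linearly on every tame problem.*

*Proof* In both families $x^*=0$. By (1.3), $y^k=P_k(s)$ for a polynomial $P_k$ of degree at most $k$. If we put $s=0$ in the recursion, then all $u^j$ equal $1$ and all $\mathcal O_j(u^j)$ vanish. Thus $P_k(0)=1$.

(i) Lemma 2.5(i), applied to $P_k/\varepsilon_k$ and evaluated at $s=0$, gives $1/\varepsilon_k\le e^{o(k)}$.

(ii) The upper limit is at most $1$, because $y^k\to0$. Suppose that it is less than $1$ on a set of positive area. Then there are $C,c,\rho>0$ and a set $X\subset\{|s|<\rho\}$ of positive area on which $|P_k|\le Ce^{-ck}$ for all $k$. Since $\log|P_k|$ is subharmonic, Lemma 2.5(ii) gives

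$$0=\pi\rho^2\log|P_k(0)|\le\int_{|s|<\rho}\log|P_k|\le-ck\,\mathrm{area}(X)+o(k).$$

This is impossible for large $k$. The final assertions follow from (i), (ii) and Theorem 3.2(iii). □

**Remark 4.2** Part (i) holds with $\beta=L=1$, whereas part (ii) uses arbitrarily large $L$. We do not decide whether a fixed-coefficient method designed for known $\beta$ and $L$ can converge linearly on all tame problems, with a ratio depending on the problem.

The Fredholm condition in $(T_2)$ cannot be dropped. In $l^2(\mathbb N)$, take $\Lambda=\mathrm{diag}(1/i)$, $S=I-\Lambda$ and $F(x)=x-x^1$. Then $x^*=0$ and $y^k=P_k(\Lambda)x^1$, with $P_k$ as in part (i). Moreover, $\|P_k(\Lambda)\|\ge|P_k(0)|=1$. By the uniform boundedness principle, no sequence $\varepsilon_k\to0$ gives $\|y^k\|=O(\varepsilon_k)$ for all $x^1$.

Linear convergence becomes possible if only the choice of the output is adaptive. We use the selection principle of Lepskii [17].

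Under $(T_2)$, put $b^i=0$ for all $i$. Under $(T_1)$ with $\dim\mathcal H<\infty$, let $\{b^i\}$ be a basis of $\mathcal H$ followed by zeros. Let the budget $B$ be a power of two. Call $r\ge4$ *available* if $N_r=2^{-r}B\ge2\ell(r)$. For each available $r$, run an $(r,N_r)$-block from $x^1$, denote its extrapolant by $\hat x_r$, and put $\rho_r=\exp(-N_r/(2\ell(r)))$. Output $\hat x_r$ for the least available $r$ such that

$$\|\hat x_r-\hat x_{r'}\|\le2\rho_{r'}\quad\text{for all available }r'>r.\tag{4.1}$$

This uses at most $2\sum_rN_r\le B$ evaluations.

**Theorem 4.3** *Let $(A_1)$ and $(A_2)$ hold. Assume either $(T_2)$, or $(T_1)$ with $\dim\mathcal H<\infty$. Then there is $c>0$, depending on the problem and on $x^1$, such that the output lies within $3e^{-cB}$ of $x^*$ for all large $B$.*

*Proof* The pair $(\mathcal H,\{b^i\})$ is admissible. By Lemma 3.4, there is $r_0$ such that $\|\hat x_r-x^*\|\le\rho_r$ for all available $r\ge r_0$. For large $B$ the index $r_0$ is available. It satisfies (4.1), because $\rho_r$ increases with $r$. So the selected index is at most $r_0$, and by (4.1) the output lies within $2\rho_{r_0}$ of $\hat x_{r_0}$. Its error is therefore at most $3\rho_{r_0}=3e^{-cB}$, where $1/c=2^{r_0+1}\ell(r_0)$. □

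## 5 Application to Convex Problems

We return to problem (1.1), under the following assumptions.

- $(B_1)$ $f:\mathcal H\to\mathbb R$ is convex and has an $L_f$-Lipschitz gradient.
- $(B_2)$ $g$ is a proper, closed, convex function, and $f+g$ has a nonempty set $\Omega$ of minimizers.
- $(B_3)$ $F$ is strongly monotone, Lipschitz continuous and real analytic.

Let $x^*$ solve the variational inequality for $F$ over $\Omega$. For $F(x)=x-x^1$, this is the minimizer nearest to $x^1$.

**Algorithm 5.1**

*Initialization:* Choose $x^1\in\mathcal H$, $0<\lambda\le1/L_f$ and a subexponential sequence $\{\varepsilon_k\}$. Take $\{r_m\}$ from Theorem 3.2(iii).

*Iterative steps:* Run Algorithm 3.1 with $S=\mathrm{prox}_{\lambda g}(I-\lambda\nabla f)$, and define $y^k$ by (3.4).

**Theorem 5.2** *Under $(B_1)$–$(B_3)$, the sequences $\{x^k\}$ and $\{\bar x^m\}$ of Algorithm 5.1 converge strongly to $x^*$. Suppose in addition that one of the following holds:*

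(a) *$\dim\mathcal H<\infty$, $f$ is subanalytic near $x^*$, and $g$ is semialgebraic;*

(b) *$\mathcal H=l^2(\mathbb N)$, $f$ is analytic near $x^*$, and $g=\mu\|\cdot\|_1$ with $\mu>0$;*

(c) *$g=0$, $f$ is analytic near $x^*$, and $\nabla^2f(x^*)$ is Fredholm.*

*Then, for all large $k$,*

$$\|y^k-x^*\|\le\varepsilon_k,\qquad(f+g)(Sy^k)-\min(f+g)\le\frac{\varepsilon_k^2}{2\lambda}.$$

*Proof* The mappings $I-\lambda\nabla f$ and $S$ are nonexpansive, and $\mathrm{Fix}(S)=\Omega$ [5]. By [6, Lemma 2.3],

$$(f+g)(Sy)-(f+g)(x^*)\le\frac{\|y-x^*\|^2}{2\lambda}\qquad\text{for all }y\in\mathcal H.$$

In view of Theorem 3.2, it remains to check tameness.

In case (a), $\nabla f$ is subanalytic near $x^*$ and $\mathrm{prox}_{\lambda g}$ is semialgebraic. So $(T_1)$ holds with $E=\mathcal H$.

In case (b) we use the finite support property of soft thresholding, as in [9]. All but finitely many coordinates of $x^*-\lambda\nabla f(x^*)$ have modulus less than $\lambda\mu/2$. These coordinates of $Sx$ vanish whenever $\|x-x^*\|<\lambda\mu/2$. Each remaining coordinate of $T_\gamma x$ is a piecewise linear function of an analytic function of $(\gamma,x)$ near $(0,x^*)$. So $(T_1)$ holds.

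In case (c), $I-S'(x^*)=\lambda\nabla^2f(x^*)$, so $(T_2)$ holds. □

Case (a) covers least squares and logistic losses combined with $l^1$, total variation or nuclear norm penalties, or with semidefinite constraints, whenever a minimizer exists. It requires neither quadratic growth nor strict complementarity.
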